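# The minimax trade-off between masking and swamping in high dimensional Gaussian regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A procedure that deletes influential observations can fail by deleting good observations (*swamping*) or by retaining outliers that are jointly influential (*masking*). We determine how much masking must be accepted in order to limit swamping. Suppose that at most $k\le n/2$ of $n$ observations are outliers and that the others are standardized Gaussian with $p$ predictors. A procedure may delete on average $s=o(n)$ good observations, with $s$ bounded away from zero. Masking is measured by the Euclidean norm of the surviving outliers' total contribution to the marginal correlations.

Put $L=\log(n/s)$, and let $p$ be much larger than $n+kL$ times a known bound on the eigenvalues of the predictor covariance. If the outliers are independent of the good observations, the minimax masking is asymptotic to $\sqrt{2kpL}$. If they may depend on the good observations, it is $\frac{2}{3\sqrt3}k\sqrt{2pL/s}$ when $1\ll s\ll k$, and $(1-s)k\sqrt{2pL}$ when $s\le1/3$ and $k\to\infty$. These limits are attained in polynomial time, given $k$ but not the regression coefficients.

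For $s\le k$ and procedures that know the clean distribution, we also find the order of the trade-off in every norm and dimension. That result rests on a principle valid for every distribution: independently contaminated data can be cleaned until they are no worse than a clean sample of size $kn/s$.

## 1 Introduction

Large imaging and genomic studies are usually screened for corrupted observations before a model is fitted. Each participant is expensive, so the screening should remove few good observations, and ideally none. It should also ensure that the corrupted observations it misses cannot distort the analysis. These aims conflict when there are several outliers (Belsley et al., 1980; Davies and Gather, 1993). The conflict is strongest when $p\gg n$, because many observations of ordinary size can point in one direction and jointly have a large effect.

Zhao et al. (2013) measured the influence of one observation by its effect on the vector of marginal correlations. Zhao et al. (2019) combined this measure with random group deletion in the MIP procedure, using a Min statistic against swamping and a Max statistic against masking. Their calibration is asymptotic and assumes that the joint effect of the outliers in the sampled subsets vanishes. Their power guarantees require each outlier to be individually large. Barry et al. (2021) proposed an expectile version, asymMIP, and stated its null distribution for uncontaminated data. From simulations with a masking design and a swamping design, they concluded that power must be traded against false positives, and that a few more false positives are worth accepting. They did not determine the terms of this trade.

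The closest theory comes from algorithmic robust statistics. Standard filters ensure that no more good points than bad points are removed, which allows about $k$ false positives (Diakonikolas and Kane, 2019). Dunagan and Vempala (2004) related the fraction of removed points to the outlyingness of those that remain. Goel et al. (2024) showed, with sample size polynomial in the dimension, that the clean rejection rate can be divided by a factor if second moments may grow by the same factor. Their argument already suggests the order $k/\sqrt s$ of our upper bound for dependent outliers. Canonne et al. (2023) separated independent from dependent contamination for a different task, testing a mean. To our knowledge, these works give neither the minimax trade-off nor a rate-optimal procedure with family-wise error control.

In this paper, we fix the expected number $s$ of deleted good observations and minimize the worst-case influence of the surviving outliers. For standardized Gaussian data of sufficiently high dimension, Theorem 1 gives the minimum with its exact constant, in the ranges listed in the abstract. The answer depends on how the outliers arise. If they are independent of the good data, a Bonferroni-level procedure can reduce their joint influence to order $\sqrt k$ times that of one extreme good observation. If they may copy good observations, their joint influence can remain of order $k$ times that amount, whatever Bonferroni-level procedure is used. Copying extreme good observations, which is the idea behind the masking design of Zhao et al. (2019) and Barry et al. (2021), turns out to be asymptotically least favourable.

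Section 2 defines the problem, presents two algorithms and states the theorems. Section 3 examines the two contamination designs, and Section 4 applies the results to marginal correlations. The proofs are in the Supplement.

## 2 Models and Methods

We first quantify masking and swamping. We then give one algorithm for each class of contamination and state their properties.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms. The symbol $\|\cdot\|_\star$ denotes a general norm on $\mathbb R^p$, with dual unit ball $V$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$, and $a\sim b$ if $a/b\to1$.

### 2.1 Masking and swamping

We observe $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ for $i=1,\dots,n$. The outliers are indexed by an unknown set $B$ with $|B|\le k$, where $1\le k\le n/2$. The good observations, indexed by the complement $G$, are i.i.d. with law $P$. The set $B$ is fixed, or drawn independently of the good values. We consider two classes of contamination.

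- **Independent:** the outliers have any joint law, but are independent of the good observations.
- **Arbitrary:** the outliers are any randomized function of the good observations.

A procedure, possibly randomized, returns a set $K$ of kept indices. It has **level $s$** for a class if
$$\mathbb E\,|G\setminus K|\le s$$
for every contamination in that class. Level $s=\alpha<1$ implies a family-wise error rate of at most $\alpha$. Throughout, $L=\log(n/s)$.

For standardized variables, let $\rho=\mathbb E_P(yx)$ and $z_i=y_ix_i-\rho$. The marginal correlations $\widehat\rho_K=|K|^{-1}\sum_{i\in K}y_ix_i$ satisfy
$$|K|(\widehat\rho_K-\rho)=\sum_{i\in G\cap K}z_i+\sum_{i\in B\cap K}z_i .$$
We therefore define the **masked influence** as
$$\Delta=\Big\|\sum_{i\in B\cap K}z_i\Big\|_\star .$$
Let $R_{\rm ind}$ and $R_{\rm arb}$ be the infimum, over procedures of level $s$, of the supremum of $\mathbb E\Delta$ over the respective class. The infimum includes procedures that know $P$ and have unlimited computing time. Clearly $R_{\rm ind}\le R_{\rm arb}$.

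### 2.2 Deletion under independent contamination

Random group deletion examines a few subsets of the data. We instead use a high moment over all Gaussian weightings of the kept predictors:
$$\Psi(K)=\mathbb E_a\Big(b+\Big\|\sum_{i\in K}a_ix_i\Big\|^2\Big)^q,\qquad a_i\ \text{i.i.d. }\mathcal N(0,1).$$
Below, $\kappa$ is an upper bound on the eigenvalues of the predictor covariance.

> **Algorithm 1.** Input: $k,s,\kappa$ and $\eta\in(0,1/2]$.
>
> 1. Set $\delta=s/(3n)$, $t=\sqrt{2\log(2/\delta)}$ and $r=\sqrt p+\sqrt{2\kappa\log(1/\delta)}$.
> 2. Set $H=\sqrt{1+1/\eta}$, $\ell=n\log(1+H)+k\log(1/\delta)$, $q=\lceil2\ell/\eta^3\rceil$ and $b=(1+\eta)(2qr^2+q^2\kappa)$.
> 3. Start from $K=\emptyset$. For $i=1,\dots,n$, add $i$ to $K$ if
> $$|y_i|\le t,\qquad \|x_i\|\le r,\qquad \Psi(K\cup\{i\})\le (H/\delta)\,\Psi(K).$$

The last test is valid whatever $K$ already contains, so no clean reference subset is needed. Tracking a spectral potential as vectors are added follows Batson et al. (2012) and Srivastava and Vershynin (2013), although their potential is different. The test itself thresholds an e-value (Vovk and Wang, 2021).

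The statistic can be computed exactly. If $Q$ is the Gram matrix of the kept predictors, the cumulants of $b+a^\top Qa$ are $c_1=b+\operatorname{tr}Q$ and $c_j=2^{j-1}(j-1)!\operatorname{tr}Q^j$ for $j\ge2$. Then $\Psi(K)=m_q$, where $m_0=1$ and $m_j=\sum_{l=1}^j\binom{j-1}{l-1}c_lm_{j-l}$. The number of arithmetic operations is polynomial in $n,p,L$ and $1/\eta$.

### 2.3 Deletion under arbitrary contamination

When outliers can imitate good observations, a suspicious cluster may contain a good member. The second algorithm spreads the allowance $s$ over the suspicious observations.

> **Algorithm 2.** Input: $k,s,\kappa$ and $\eta\in(0,1/4]$. Set $t=\sqrt{2\log(2n/(\eta s))}$, $u=(\sqrt p+3\sqrt{\kappa n})^2$ and $s'=(1-2\eta)s$.
>
> 1. Find $\pi\in[0,1]^n$ with $\sum_i(1-\pi_i)\le k$ and $\sum_i\pi_ix_ix_i^\top\preceq uI$. If there is none, return $K=\emptyset$.
> 2. Delete each $i$ with $|y_i|>t$ or $\|x_i\|^2>u$. Let $J$ contain the remaining $i$ with $\pi_i<\eta$ and $x_i\ne0$.
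> 3. Minimize $\Lambda$ over $Y\succeq0$, $d\in[0,1]^J$ and $\omega,\nu\in[0,\infty)^J$, subject to
> $$\operatorname{tr}Y\le s'/u,\qquad d_i\le x_i^\top Yx_i,\qquad (1-d_i)^2\le\omega_i\nu_i,$$
> $$\sum_{i\in J}\nu_i\le\Lambda,\qquad \sum_{i\in J}\omega_ix_ix_i^\top\preceq\Lambda I .$$
> 4. Delete each $i\in J$ independently with probability $d_i$.

Steps 1 and 3 are semidefinite programs, solvable to any prescribed accuracy in polynomial time. Step 1 is the packing program of Cheng et al. (2019). The variables $\omega,\nu$ form a certificate of Pietsch factorization type (see Tropp, 2009).

### 2.4 Minimax properties

We use the following conditions. All parameters may vary with $n$.

**C1.** Under $P$, the vector $(x,y)$ is centred Gaussian with unit-variance coordinates, and $\Sigma=\operatorname{Cov}(x)$ satisfies $\|\Sigma\|\le\kappa$.

**C2.** $n\to\infty$, $s/n\to0$ and $\liminf s>0$.

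**C3.** $\kappa(n+kL)/p\to0$.

Condition C1 is the standardized Gaussian linear model, with no sparsity assumption. Condition C2 includes every fixed Bonferroni level. Condition C3 is the high dimensional regime. Define
$$\gamma(s)=\max_{0\le a\le1}a(1-sa^2)=\begin{cases}1-s,& s\le1/3,\\[2pt] \dfrac{2}{3\sqrt{3s}},& s\ge1/3.\end{cases}$$

**Theorem 1 (exact trade-off).** *Use the Euclidean norm and assume C1–C3.*

*(a) $R_{\rm ind}\sim\sqrt{2kpL}$.*

*(b) If $s/k\to0$, then*
$$R_{\rm arb}\le(1+o(1))\,\gamma(s)\,k\sqrt{2pL}.$$
*This is an asymptotic equality if $s\le1/3$, if $3s$ is an integer, or if $s\to\infty$.*

*The upper bounds are attained by Algorithms 1 and 2 respectively, with $\eta\to0$ slowly enough.*

The guarantee for independent contamination also holds in finite samples, and a version of it needs no knowledge of $P$.

**Theorem 2 (finite samples).** *Use the Euclidean norm, let the contamination be independent, and let $0<s\le n/2$.*

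*(a) Under C1, Algorithm 1 has level $s$. With $\eta=1/2$,*
$$\mathbb E\Delta\le C\sqrt{kL\,\{p+\kappa(n+kL)\}} .$$

*(b) Let $P$ be Gaussian with unknown mean and covariance, with $\Sigma\neq0$ and $\sigma_y^2=\operatorname{Var}(y)>0$. Define $\Delta$ from the centred variables. If $n\ge C$, $k\le cn$ and $s\ge1/n$, there is a polynomial-time procedure, using only the data, $k$ and $s$, that has level $s$ and satisfies*
$$\Delta\le C\sigma_y\sqrt{kL\,(1+kL/n)\,(\operatorname{tr}\Sigma+n\|\Sigma\|)}$$
*with probability at least $0.99$.*

The next result is not specific to regression. It says that each independent outlier is worth about $n/s$ clean draws.

**Theorem 3 (any distribution).** *Let $P$ be any law on a standard Borel space, let the contamination be independent, and let $0<s\le k$.*

*(a) Let $F$ be a measurable real function of finite multisets that does not decrease when points are added. There is a procedure of level $s$, using draws from $P$, for which $F$ of the kept data is stochastically dominated by $F$ of a clean sample of size $\lfloor kn/s\rfloor$.*

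*(b) Let $\eta\in(0,1)$ and $L\ge24/\eta$. Let $\mathcal C$ be a measurable family of unordered groups of $k$ points. Suppose that a clean sample of size $\lfloor k(n/s)^{1-\eta}\rfloor$ contains a group in $\mathcal C$ with probability at least $1/2$. Then there is an independent contamination whose outliers are all members of one group in $\mathcal C$, and of which every procedure of level $s$ keeps at least $\eta^2k/8$ on average.*

For a general norm, put $w=\mathbb E\|x\|_\star$ and $\sigma^2=\max_{v\in V}v^\top\Sigma v$.

**Theorem 4 (any norm and dimension).** *Assume C1, C2 and $s\le k$. For all large $n$ and every norm,*
$$R_{\rm ind}\asymp w\sqrt{kL}+\sigma kL,\qquad R_{\rm arb}\asymp wk\sqrt{\frac{L}{1+s}}+\sigma kL .$$

The procedures in Theorems 3 and 4 use $P$ and are not claimed to be efficient.

## 3 Contamination designs

### 3.1 Design

Barry et al. (2021) use two basic designs. Their Model II draws outliers from a shifted regression, which is an independent contamination. Their Model I builds all the outliers from one seed, the observation with the largest $|y_i|$. We call a contamination *single-seed* if the outliers are a randomized function of the good observation with the largest $|y_i|$.

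### 3.2 Results

**Corollary 1.** *Assume C1–C3 and run Algorithm 1 with $\eta\to0$ slowly enough. On average it deletes at most $s$ good observations under independent contamination, and at most $1+s$ under single-seed contamination. In both cases, in the Euclidean norm,*
$$\mathbb E\Delta\le(1+o(1))\sqrt{2kpL}.$$
*If all outliers satisfy $|\langle v,x_i\rangle|\ge a$ for a common unit vector $v$, then $\mathbb E|B\cap K|\le(1+o(1))p/a^2$.*

Almost all of $k$ aligned outliers are therefore found once $a^2\gg p/k$, even if each has an ordinary response and an ordinary norm. A single seed costs at most one additional good observation. To defeat a larger allowance, the contamination needs more seeds: the least favourable design in Theorem 1(b) divides the outliers equally among exact copies of $\lceil3s\rceil$ extreme good observations.

## 4 Application to marginal correlations

For a clean sample, $\mathbb E\|\sum_{i\le n}z_i\|^2=n(p+\|\rho\|^2)$. Masking is thus negligible relative to sampling error when it is $o(\sqrt{np})$. Under C1–C3, Theorem 4 gives the following necessary and sufficient conditions for this to be achievable.

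| Contamination | Fixed level $s=\alpha<1$ | General level $s\le k$ |
|---|---|---|
| Independent | $k=o(n/\log n)$ | $kL=o(n)$ |
| Arbitrary | $k=o(\sqrt{n/\log n})$ | $k^2L/n=o(1+s)$ |

This qualifies the advice to accept more false positives. Against independent outliers, increasing $s$ improves only a logarithm. Against copied outliers, it divides the masked influence by about $\sqrt s$.

The norm also matters. Variable screening uses the maximum norm, for which $\sigma=1$ and $w\le\sqrt{2\log(2p)}$. If $\log p=O(L)$, both rates in Theorem 4 are of order $kL$, so dependence costs only a constant factor.

## 5 Discussion

The exact constants assume Gaussian good observations, known standardization and known bounds $k$ and $\kappa$. For independent contamination, Theorem 2(b) removes the need to know the standardization and $\kappa$. It retains the order in Theorem 1(a) when $kL=O(n)$, but not the constant. For bounded $s>1/3$ with $3s$ not an integer, the bounds in Theorem 1(b) do not match exactly.

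We treat ordinary marginal correlations, the expectile level $0.5$ in Barry et al. (2021). Our contamination may add observations but may not selectively remove good ones. We do not know whether the rates in Theorem 4 can always be reached efficiently when $p\ll n$. Finally, the tuning constants were chosen for the proofs, and we have not assessed the algorithms numerically.

## 6 Conclusion

Under C1–C3, the trade-off between masking and swamping has explicit minimax limits that polynomial-time algorithms attain. Against independent outliers, family-wise error control costs only a logarithmic factor. Against outliers that copy good observations, a substantial reduction in masking requires the deletion of good observations.

## Supplement: proofs

### S1 Gaussian facts

Let $\xi_1,\dots,\xi_j$ be i.i.d. centred Gaussian vectors, with $w_0=\mathbb E\|\xi_1\|_\star$ and $\sigma_0^2=\max_{v\in V}\operatorname{Var}\langle v,\xi_1\rangle$. Let $m_-$ and $m_+$ be the minimum and maximum of $\|\sum_la_l\xi_l\|_\star$ over $\|a\|=1$. Gordon's inequalities state that
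$$\mathbb Em_-\ge w_0-\sigma_0\sqrt j,\qquad \mathbb Em_+\le w_0+\sigma_0\sqrt j. \tag{1}$$
By Gaussian concentration, each of $m_-$, $m_+$ and $\|\xi_1\|_\star$ has variance at most $\sigma_0^2$, and exceeds its mean by $\sigma_0h$ with probability at most $e^{-h^2/2}$. See Gordon (1985) and Ledoux and Talagrand (1991).

Under C1, we have $x=\rho y+\xi$ with $\xi$ Gaussian and independent of $y$. Hence
$$z=(y^2-1)\rho+y\xi,\qquad \|\rho\|_\star\le\sigma,\qquad w-\sigma\le\mathbb E\|\xi\|_\star\le w, \tag{2}$$
and $\operatorname{Var}\langle v,\xi\rangle\le\sigma^2$ for $v\in V$. In the Euclidean norm, $\sigma\le\sqrt\kappa$ and $p-\kappa\le w^2\le p$.

### S2 Analysis of Algorithm 1

**Lemma 1.** *Run Steps 2 and 3 of Algorithm 1 with any $t,r>0$ and $\delta\in(0,1)$, under independent contamination. Suppose that good predictors satisfy $\mathbb E\cosh\langle v,x\rangle\le e^{\kappa\|v\|^2/2}$ for all $v$. Then each good observation passes the norm test but fails the $\Psi$ test with probability at most $\delta$. Moreover, $\lambda=\|\sum_{i\in K}x_ix_i^\top\|$ satisfies*
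$$\mathbb E\lambda\le(1+\eta)(1+5\eta)(r^2+q\kappa/2).$$

*Proof.* Fix a vector $S$ and put $W=b+\|S\|^2$. For $\|x\|\le r$ and real $a$,
$$(b+\|S+ax\|^2)^q\le W^q\exp\{q(2a\langle S,x\rangle+a^2r^2)/W\}.$$
Average the right side over a good $x$ and an independent standard normal $a$. By the symmetry of $a$ and the hypothesis, the result is at most
$$W^q\,\mathbb E\exp\Big\{a^2\Big(\frac{qr^2}{W}+\frac{2q^2\kappa\|S\|^2}{W^2}\Big)\Big\}\le W^q\,\mathbb E\exp\Big\{\frac{a^2}{2(1+\eta)}\Big\}=HW^q,$$
where we used $W\ge b$ and $W^2\ge4b\|S\|^2$.

Let $K'$ be the set kept before a good observation $i$ is examined. The earlier data are independent of $x_i$. Taking $S=\sum_{l\in K'}a_lx_l$ and averaging over the weights gives
$$\mathbb E\big[\Psi(K'\cup\{i\})\mathbf 1\{\|x_i\|\le r\}\,\big|\,\text{earlier data}\big]\le H\Psi(K'). \tag{3}$$
Markov's inequality proves the first claim.

By (3), a good observation multiplies $\mathbb E\Psi$ by at most $1+H$. By the acceptance rule, an outlier multiplies $\Psi$ by at most $H/\delta$. The final set therefore satisfies $\mathbb E\Psi(K)\le b^qe^{\ell}$. We will use only the weaker bound
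$$\mathbb E\Psi(K)\le b^qe^{2\ell}. \tag{4}$$

For a standard normal $g$ and $h\ge0$, we have $\mathbb P(|g|\ge h)=e^{-h^2/2}\,\mathbb Ee^{-h|g|}\ge e^{-h^2/2-h}$. Projecting on a leading eigenvector gives
$$\Psi(K)\ge\mathbb E_g(b+\lambda g^2)^q\ge e^{-h^2/2-h}(b+\lambda h^2)^q .$$
Take $h^2=2\eta q$. Since $\ell\ge1$, both $2\ell/q$ and $h/q$ are at most $\eta^2$. Jensen's inequality and (4) yield
$$b+2\eta q\,\mathbb E\lambda\le b\,e^{\eta+2\eta^2}\le b\{1+\eta(1+5\eta)\}.$$
The last step holds because $(e^{\eta+2\eta^2}-1)/\eta$ is convex, tends to $1$ at $0$, and is below $3.5$ at $1/2$. Substituting the value of $b$ finishes the proof. ∎

Under C1, the hypothesis of Lemma 1 holds, and each of the first two tests rejects a good observation with probability at most $\delta$. Algorithm 1 thus has level $3n\delta=s$. Kept responses are bounded by $t$, so in the Euclidean norm
$$\Delta\le t\sqrt{k\lambda}+k\sqrt\kappa. \tag{5}$$

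### S3 Analysis of Algorithm 2

**Lemma 2.** *Assume C1, $s\le n$ and $\eta s\ge ne^{-2n}$. Under arbitrary contamination, Algorithm 2 has level $s$, and in the Euclidean norm*
$$\mathbb E\Delta\le t\sqrt u\,\Big\{\frac{k\gamma(s)}{(1-\eta)\sqrt{1-2\eta}}+2\sqrt{k/\eta}\Big\}+k\sqrt\kappa .$$

*Proof. Level.* The response test deletes at most $\eta s$ good observations on average. By (1) and concentration, the event $\sum_{i\in G}x_ix_i^\top\preceq uI$ fails with probability at most $e^{-2n}$. Its failure costs at most $\eta s$ on average. On this event, $\pi=\mathbf 1_G$ is feasible in Step 1, no good observation fails the norm test, and
$$\sum_{i\in G\cap J}d_i\le\sum_{i\in G}x_i^\top Yx_i\le u\operatorname{tr}Y\le s'.$$
The total is at most $s$.

*Value of the program.* Define
$$\phi(e)=\int_0^{\sqrt e}(1-s'a^2/u)_+\,da,\qquad \phi'(e)=\frac{(1-s'e/u)_+}{2\sqrt e}.$$
Let $M$ maximize $\sum_{i\in J}\phi(x_i^\top Mx_i)$ over $M\succeq0$ with $\operatorname{tr}M=1$, and put $e_i=x_i^\top Mx_i$. Then $e_i\le\|x_i\|^2\le u$. Also $e_i>0$, since otherwise mixing $M$ with $I/p$ in a small proportion $\tau$ would gain order $\sqrt\tau$ and lose only $O(\tau)$.

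For a unit vector $v$, the derivative of the objective towards $vv^\top$ is nonpositive:
$$\sum_{i\in J}\phi'(e_i)\langle v,x_i\rangle^2\le\sum_{i\in J}\phi'(e_i)e_i .$$
Consequently, the following point is feasible in Step 3:
$$Y=\frac{s'}uM,\quad d_i=\min\Big(1,\frac{s'e_i}u\Big),\quad \omega_i=\frac{1-d_i}{\sqrt{e_i}},\quad \nu_i=(1-d_i)\sqrt{e_i},\quad \Lambda=\sum_{i\in J}\nu_i .$$
Each $\nu_i$ is at most $\gamma(s')\sqrt u$. Rescaling the variable in the definition of $\gamma$ gives $\gamma(s')\le\gamma(s)/\sqrt{1-2\eta}$. Since $|J|\le k/(1-\eta)$, the optimal value satisfies
$$\Lambda\le\frac{k\gamma(s)\sqrt u}{(1-\eta)\sqrt{1-2\eta}}.$$

*Masked influence.* For any feasible point and unit $v$, Cauchy–Schwarz gives
$$\sum_{i\in J}(1-d_i)|\langle v,x_i\rangle|\le\sum_{i\in J}\sqrt{\nu_i\omega_i}\,|\langle v,x_i\rangle|\le\Lambda .$$
Hence $\|\sum_{i\in B\cap J}(1-d_i)y_ix_i\|\le t\Lambda$. The coin flips in Step 4 add a centred vector whose mean squared norm is at most $kt^2u/4$. Kept outliers outside $J$ have $x_i=0$ or $\pi_i\ge\eta$. Their scatter matrix is therefore at most $(u/\eta)I$, and they contribute at most $t\sqrt{ku/\eta}$. Centring by $\rho$ adds at most $k\sqrt\kappa$. ∎

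### S4 Lower bounds

In all lower bounds we shuffle the observations uniformly before the procedure sees them. This only randomizes the positions of the outliers, so it preserves the level. Under independent contamination, all good observations then have the same deletion probability. Thus
$$\mathbb P(i\notin K)\le s/|G|\le2e^{-L}\qquad\text{for } i\in G. \tag{6}$$

**Lemma 3.** *Assume C1 and C2, and fix $\theta\in(0,1)$. Uniformly over norms and over $P$:*

*(i) $R_{\rm ind}\ge(1-o(1))\,w\sqrt{2\theta kL}-C\sigma kL$.*

*(ii) $R_{\rm ind}\ge(1/2-o(1))\,\sigma kL$.*

*(iii) If $j=\lceil3s\rceil\le k$, then $R_{\rm arb}\ge(1-s/j-o(1))\lfloor k/j\rfloor\, w\sqrt{2\theta jL}-C\sigma kL$.*

*Proof.* Let $A=\{\sqrt{2\theta L}\le y\le\sqrt{2L}\}$, so that $P(A)=e^{-(\theta+o(1))L}$. Take any number $m$ of i.i.d. observations from $P(\cdot\mid A)$, and weights $f_l\in[0,1]$ that may depend on them. We claim that
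$$\mathbb E\Big\|\sum_{l=1}^mf_lz_l\Big\|_\star\ge w\sqrt{2\theta L/m}\;\mathbb E\sum_{l=1}^mf_l-C\sigma mL. \tag{7}$$
Conditioning on $A$ does not change the law of $\xi$. By (1), (2) and the variance bound, $U=(w-m_-)_+$ has mean at most $3\sigma\sqrt m$. Moreover,
$$\Big\|\sum_lf_ly_l\xi_l\Big\|_\star\ge(w-U)\Big(\sum_lf_l^2y_l^2\Big)^{1/2}\ge w\sqrt{2\theta L/m}\sum_lf_l-U\sqrt{2mL}.$$
The terms involving $\rho$ in (2) contribute at most $m(2L+1)\sigma$. This proves (7).

(i) Draw $k$ outliers independently from $P(\cdot\mid A)$. Compare this with the contamination in which one of them is good instead. The likelihood ratio is at most $1/P(A)$. By (6), each outlier is therefore deleted with probability at most $2e^{-L}/P(A)=o(1)$. Apply (7) with $m=k$ and $f_l$ the indicator of being kept.

(ii) Choose $v\in V$ with $v^\top\Sigma v=\sigma^2$ and $\langle v,\rho\rangle\ge0$. Draw the outliers from $P(\cdot\mid A')$, where
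$$A'=\{y\ge\sqrt{L/2},\ \langle v,x\rangle\ge\sigma\sqrt{L/2}\}.$$
The two Gaussian variables are nonnegatively correlated, so $P(A')\ge e^{-(1/2+o(1))L}$. As in (i), each outlier is kept with probability $1-o(1)$. Each satisfies $\langle v,z\rangle\ge\sigma(L/2-1)$, which gives the claim.

(iii) Put $h=\lfloor k/j\rfloor$ and generate $n-jh$ good observations. The expected number in $A$ is at least $\frac s2e^{(1-\theta-o(1))L}$, and its ratio to $j$ tends to infinity by C2. The event $\mathcal E$ that at least $j$ lie in $A$ thus has probability $1-o(1)$. On $\mathcal E$, call the first $j$ of them seeds, and let the outliers be $h$ exact copies of each seed. Otherwise set the outliers to zero. Given $\mathcal E$, the seeds are i.i.d. from $P(\cdot\mid A)$.

Exchanging the positions of a seed and one of its copies changes neither the observed data nor the law of the shuffle. The two therefore have the same deletion probability. If $f_l$ is the fraction of copies of seed $l$ that are kept, the level constraint gives
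$$\mathbb E\Big[\sum_{l=1}^j(1-f_l)\,\Big|\,\mathcal E\Big]\le s/\mathbb P(\mathcal E).$$
On $\mathcal E$ we have $\Delta=h\|\sum_lf_lz_l\|_\star$. Apply (7) conditionally on $\mathcal E$, with $m=j$. ∎

### S5 Proof of Theorem 1

Fix $\eta$. Under C2 and C3, both algorithms have $t^2\sim2L$. Also $r^2\sim u\sim w^2\sim p$ and $q\kappa=o(p)$.

(a) Lemma 1 and (5) give
$$\limsup\frac{\mathbb E\Delta}{\sqrt{2kpL}}\le\sqrt{(1+\eta)(1+5\eta)},$$
uniformly over contaminations. Let $\eta\to0$. For the converse, use Lemma 3(i), note that $\sqrt\kappa\,kL=o(\sqrt{kpL})$, and let $\theta\to1$.

(b) We have $\gamma(s)\asymp(1+s)^{-1/2}$ and $(1+s)/k\to0$. The terms $2t\sqrt{uk/\eta}$ and $k\sqrt\kappa$ in Lemma 2 are thus $o(\gamma(s)k\sqrt{pL})$. Letting $\eta\to0$ gives the upper bound.

In Lemma 3(iii), $j=o(k)$, so $j\lfloor k/j\rfloor\sim k$. In each of the three stated cases, $j^{-1/2}(1-s/j)\sim\gamma(s)$. The error term is negligible because $\kappa jL/p\to0$. Let $\theta\to1$.

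The upper bounds depend only on $n,p,k,s,\kappa,\eta$. A diagonal argument therefore supplies a sequence $\eta\to0$ that does not depend on $P$. ∎

### S6 Proof of Theorem 2

Part (a) follows from Lemma 1 and (5), since $r^2+q\kappa\le C\{p+\kappa(n+kL)\}$ when $\eta=1/2$.

For (b), let $\mu=\mathbb Ex$ and $\kappa_0=\|\Sigma\|+\operatorname{tr}\Sigma/n$. Split the indices into two halves. We estimate the centre and scale on one half and clean the other.

*Centre.* We use Theorem 2 of Depersin and Lecué (2019), with one observation per block. Given $N$ observations of which at most $N/300$ are outliers, it computes in polynomial time an estimator satisfying
$$\|\widehat\mu-\mu\|^2\le C(\operatorname{tr}\Sigma/N+\|\Sigma\|)$$
with probability at least $1-2e^{-cN}$. Apply it to the first half.

*Scale.* Arrange the first half in disjoint pairs, and let $D_l$ be the differences of the predictors divided by $\sqrt2$. All but $k$ of these are i.i.d. $\mathcal N(0,\Sigma)$. Compute
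$$\widehat u=\min\Big\{\Big\|\sum_l\pi_lD_lD_l^\top\Big\|:\ 0\le\pi_l\le1,\ \sum_l(1-\pi_l)\le k\Big\}.$$
The next statements hold with probability at least $1-Ce^{-cn}$. Taking $\pi$ to indicate the clean pairs and using (1) gives $\widehat u\le Cn\kappa_0$.

Let $v$ be a leading unit eigenvector of $\Sigma$. A clean difference satisfies $\langle v,D\rangle^2\ge\|\Sigma\|$ with probability above $0.3$. By Paley–Zygmund, it satisfies $\|D\|^2\ge\operatorname{tr}\Sigma/2$ with probability at least $1/12$. Each property therefore holds for at least $n/100$ clean pairs. At most $2k$ weights are below $1/2$, so $\widehat u\ge cn\kappa_0$ when $k/n$ is small enough.

A suitable constant multiple $\widehat\kappa$ of $\widehat u/n$ thus satisfies
$$\kappa_0+\|\widehat\mu-\mu\|^2\le\widehat\kappa\le C\kappa_0 .$$
The same construction in dimension one gives $\widehat\mu_y$ and $\widehat\sigma$ with $\sigma_y^2+(\widehat\mu_y-\mathbb Ey)^2\le\widehat\sigma^2\le C\sigma_y^2$.

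*Cleaning.* Centre the second half at these estimates. Run Steps 2 and 3 of Algorithm 1 with $\eta=1/2$, $\kappa=\widehat\kappa$, $\delta=s/(4n)$ and
$$t=\widehat\sigma\big(1+\sqrt{2\log(2/\delta)}\big),\qquad r=\sqrt{\widehat\kappa}\,\big(1+\sqrt n+\sqrt{2\log(1/\delta)}\big).$$
Condition on the first half, the outliers and successful estimates. Lemma 1 applies because
$$\mathbb E\cosh\langle v,x-\widehat\mu\rangle=\cosh\langle v,\mu-\widehat\mu\rangle\,e^{v^\top\Sigma v/2}\le e^{\widehat\kappa\|v\|^2/2}.$$
Including the chance of failed estimation, each good observation is deleted with probability at most $3\delta+Ce^{-cn}\le s/n$.

Lemma 1 and Markov's inequality give $\lambda\le C\kappa_0(n+kL)$ with probability at least $0.995$, jointly with successful estimation. After recentring at the true means, the kept responses are bounded by $2t$, and the kept predictor matrix has norm at most $\sqrt\lambda+\sqrt{n\widehat\kappa}$. As in (5), this half contributes at most $C\sigma_y\sqrt{kL\kappa_0(n+kL)}$ to $\Delta$. Exchange the halves and add the two bounds. ∎

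### S7 Proof of Theorem 3

(a) We combine trimming (Rousseeuw, 1984) with the exchangeability argument used in conformal novelty detection (Marandon et al., 2024).

Add independent draws from $P$ until the pool has $N=\lceil kn/s\rceil$ points. Remove the $k$ points whose removal minimizes $F$, breaking ties uniformly. Keep the original observations that remain.

Given the outliers, the $N-|B|$ clean points of the pool are exchangeable, and at most $k$ of them are removed. Therefore
$$\mathbb E|G\setminus K|\le k\,\frac{n-|B|}{N-|B|}\le\frac{kn}N\le s .$$
One candidate for removal is a fixed set of size $k$ containing $B$. It leaves a clean sample of size $N-k\le\lfloor kn/s\rfloor$. Minimality and the monotonicity of $F$ give the domination.

(b) Regard $\mathcal C$ as a symmetric set of $k$-tuples, and put $\beta=P^k(\mathcal C)$. A union bound over the $k$-subsets of the clean sample gives
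$$\log(1/\beta)\le k\{(1-\eta)L+2\}.$$
Let $(O_1,\dots,O_k)$ have law $P^k(\cdot\mid\mathcal C)$. Let $I_j$ be the expected Kullback–Leibler divergence of the conditional law of $O_j$, given $O_1,\dots,O_{j-1}$, from $P$. The chain rule gives $\sum_jI_j=\log(1/\beta)$. By exchangeability and convexity of the divergence, $I_j$ is nondecreasing in $j$. For $j=\lceil\eta k/2\rceil$, it follows that
$$I_j\le\frac{\log(1/\beta)}{k-j+1}\le\frac{(1-\eta)L+2}{1-\eta/2}\le(1-\eta/2)L+4 .$$

Use $O_1,\dots,O_j$ as outliers, and let $d$ be their common deletion probability after shuffling. Compare this with the contamination that retains $O_1,\dots,O_{j-1}$ and makes the $j$th observation good. The divergence between the two data laws is $I_j$. Under the second law, (6) bounds the deletion probability of that observation by $2e^{-L}$. The data processing inequality gives
$$d(L-\log2)-\log2\le I_j .$$
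Hence $d\le1-\eta/2+6/L\le1-\eta/4$. The expected number of kept outliers is at least $j\eta/4\ge\eta^2k/8$. ∎

### S8 Proof of Theorem 4

*Lower bounds.* Take $\theta=1/2$ in Lemma 3. A suitable convex combination of (i) and (ii) gives the bound for $R_{\rm ind}$. The same argument with (iii) and (ii) gives the bound for $R_{\rm arb}$ when $\lceil3s\rceil\le k$. Otherwise $k/\sqrt{1+s}\le\sqrt{3k}$, and $R_{\rm arb}\ge R_{\rm ind}$ suffices.

*Clean groups.* For a clean sample of size at most $N$ and $1\le m\le N$, put $\Gamma_m=\max_{|T|\le m}\|\sum_{i\in T}z_i\|_\star$. For $a\ge m\log(eN/m)$,
$$\mathbb P\{\Gamma_m>C(w\sqrt a+\sigma a)\}\le e^{-a}. \tag{8}$$
Indeed, by (2), the sum over a fixed $T$ is distributed as $(X-|T|)\rho+\sqrt X\,\xi$, with $X\sim\chi^2_{|T|}$ independent of $\xi$. Each of the events $X>Ca$ and $\|\xi\|_\star>w+\sigma\sqrt{6a}$ has probability at most $e^{-3a}$. There are at most $e^a$ sets $T$, and $2e^{-2a}\le e^{-a}$.

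*Independent contamination.* Apply Theorem 3(a) with $F=\Gamma_k$, and integrate (8) from $a=k(1+L)$.

*Arbitrary contamination, $s<1$.* Delete each $i$ with $\|z_i\|_\star>C(w\sqrt L+\sigma L)$. This has level $s$, by (8) with $N=m=1$ and $a=L$. The triangle inequality gives the bound.

*Arbitrary contamination, $s\ge1$.* We use the randomized filter described by Diakonikolas and Kane (2019), with a higher stopping threshold. Put $m=\lfloor s\rfloor$ and $a=m\log(en/m)$, and let $\tau$ be the threshold in (8). Then $\log(en)\le a\le CsL$.

For $v\in V$, give observation $i$ the score $(\langle v,z_i\rangle-\tau/m)_+$. While some $v$ gives the kept observations a total score above $3k\tau/s$, delete one of them with probability proportional to its score.

The event that $\Gamma_m\le\tau$ for the good sample fails with probability at most $1/(en)$. Its failure costs at most $s/2$ good observations on average. On this event, fewer than $m$ good observations have a positive score for any $v$, and their total score is at most $\tau$. Each deletion is then good with conditional probability at most $s/(3k)\le1/3$. The conditional expected number $g$ of good deletions satisfies $g\le\frac{s}{3k}(g+k)$, so $g\le s/2$. The procedure therefore has level $s$.

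At termination,
$$\Delta\le\frac{k\tau}m+\frac{3k\tau}s\le\frac{5k\tau}s\le C\big(wk\sqrt{L/s}+\sigma kL\big).\qquad∎$$

### S9 Proof of Corollary 1

Under single-seed contamination, condition on the seed $(x_0,y_0)$, its index and the outliers. The other good observations are then i.i.d., with density at most $1/U$ relative to $P$, where $U=P(|y|\le|y_0|)$. The variable $U$ is the maximum of $g=|G|$ independent uniforms, so
$$\mathbb EU^{-1}=\frac g{g-1},\qquad \mathbb EU^{-(g-1)}=g .$$
The expected number of deleted good observations other than the seed is at most $(g-1)\,3\delta\,\mathbb EU^{-1}\le s$. Treating the seed as one more outlier in the proof of Lemma 1 gives
$$\mathbb E\Psi(K)\le b^qe^\ell g/\delta\le b^qe^{2\ell},$$
which is (4). Thus $\mathbb E\lambda\le(1+o(1))p$ under either kind of contamination. The claims follow from (5) and from $a^2|B\cap K|\le\lambda$. ∎
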